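# Generalized extreme value regression under link misspecification: Collapse of the shape parameter, slow rates and spurious covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible links are fitted to imbalanced binary data as a protection against choosing the wrong link. We show that for the generalized extreme value (GEV) link this protection can fail in large samples under arbitrarily small misspecification. The cause is the finite endpoint of the link. We develop a limit theory for likelihood and Bayesian inference in misspecified models with such an endpoint, in which the normal limit is replaced by the solution of a quadratic program with Poisson constraints. With $d$ bounded covariates the coefficients can converge at the rate $n^{-1/(d+1)}$, and credible intervals can have limiting coverage zero. The likelihood ratio test, BIC and the Bayes factor then select a pure noise covariate with probability tending to one. With normal covariates and probit or logit data, the estimated shape tends to zero and the whole fit is asymptotically a function of a single observation. One additional tail parameter removes the constraint that causes these effects.

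## 1. Introduction

A firm that wants to know which customers will adopt a technology, or which borrowers will default, usually has many more observations of one outcome than of the other. A symmetric link may describe such data poorly, and a wrong link biases the fitted probabilities [Czado and Santner (1992)]. The usual remedy is to let the data choose from a family of links [Aranda-Ordaz (1981); Guerrero and Johnson (1982); Stukel (1988)].

Wang and Dey (2010) proposed the GEV family for this purpose. Its shape parameter $\xi$ covers both directions of skewness and gives the complementary log–log (Cloglog) link at $\xi=0$. The family has been taken up in credit scoring [Calabrese and Osmetti (2013)], and Sei (2014) connected rare event limits of binary regression with extreme value theory. Wang and Dey argued that the family lowers the risk of misspecification. Part of their evidence was a simulation in which it mimicked the probit link, with $\xi$ close to the approximating value $-0.28$. This argument depends on how the fit behaves when the family is only approximately right.

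The available theory does not cover that case. In smooth misspecified models, the estimator and the posterior are asymptotically normal at the rate $n^{-1/2}$ [Huber (1967); White (1982); Kleijn and van der Vaart (2012)]. The GEV link, however, assigns probability zero to one response on a half-space that moves with the parameter. The theory for moving supports takes the model to be correct [Smith (1985); Hirano and Porter (2003); Chernozhukov and Hong (2004); Bücher and Segers (2017); Zhang and Shaby (2021)]. Bochkina and Green (2014) allow a nonzero mean score at a boundary, but their boundary is fixed and known, and it makes convergence faster.

In this paper the support moves and the model is wrong. The best approximation may then press its endpoint against the edge of the covariate distribution. In a finite sample the endpoint advances until it meets the outermost observations. The resulting gain in log-likelihood grows like a power of $n$ and overwhelms ordinary sampling variation. We derive the limit law in a general setting and work out its consequences for the GEV link.

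Several ingredients have antecedents. Consistency follows the arguments of Wald (1949) and Berk (1966). We borrow programs with Poisson constraints from boundary regression [Smith (1994); Knight (2001, 2006)], and the scaling at a curved edge from convex hull estimation [Jeong and Park (2006)]. Misspecification is also known to slow down change-point estimators, by a different mechanism [Song, Banerjee and Kosorok (2016)]. To our knowledge, Theorems 2–4 are new.

Section 2 motivates the problem with the published analysis of electronic payments. Section 3 gives the limit theory. Section 4 applies it to model comparison and to probit and logit data, and describes a remedy. Section 5 is a discussion, and the proofs are in the Appendix.

## 2. The electronic payments system data set

Wang and Dey (2010) analyzed 15,175 transactions, coded $y=1$ for a traditional payment method, and obtained $\hat\xi=1.40$. Their fitted probability is exactly one once the linear predictor exceeds $1/\hat\xi\approx0.71$. The intercept, a lease and a firm size two standard deviations above average already contribute $0.69$. Every transaction with $y=0$ must stay below the threshold, since otherwise the likelihood is zero.

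**Table 1.** Selected estimates (standard deviations) from Table 6 of Wang and Dey (2010)

| Variable | Logit | GEV |
|---|---|---|
| South | 0.15 (0.06) | −0.01 (0.01) |
| Mining | 0.42 (0.16) | −0.06 (0.04) |
| Retail trade | 0.43 (0.15) | 0.02 (0.03) |
| Service | 0.25 (0.08) | 0.04 (0.02) |
| Transportation | 0.14 (0.07) | 0.01 (0.02) |
| Public administration | 2.58 (0.36) | 0.48 (0.05) |
| Northeast | −0.85 (0.06) | −0.42 (0.03) |
| Agriculture | −1.15 (0.14) | −0.99 (0.18) |

Table 1 lists all the region and industry effects that are positive under the logit link, and the two most negative ones. Under the GEV link the positive effects nearly vanish. The exception is public administration, which has only nine transactions with $y=0$. This is the pattern that a binding upper limit on the predictor would produce. We do not have the raw data, and a correct GEV curve could also compress positive effects, so we use the example only as motivation.

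## 3. Generalized extreme value link model under misspecification

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $x\in\mathbb R^d$ has support $K$. The true response curve $p_0(x)=P(y=1\mid x)$ satisfies $0<p_0<1$. The fitted model is

$$
p_\theta(x)=1-\exp\{-(1-\xi\eta)_+^{-1/\xi}\},\qquad \eta=\beta_0+x'\beta,\qquad\theta=(\beta_0,\beta,\xi).\tag{3.1}
$$

We call $t(\theta,x)=1-\xi\eta$ the *margin*. Where $t\le0$, the model rules out $y=1$ if $\xi<0$ and $y=0$ if $\xi>0$. We call the excluded response *binding*.

Write $\ell_\theta(x,y)$ for the log-likelihood of one observation, $M_n(\theta)$ for its sample mean and $M(\theta)$ for its expectation. The parameter space is $\Theta=B\times\Xi$, where $B\subset\mathbb R^{d+1}$ and $\Xi\subset\mathbb R$ are compact and convex, with the origin in their interiors. All priors have continuous positive densities. We denote any maximizer of $M_n$ by $\hat\theta$, the posterior by $\Pi_n$ and the marginal likelihood by $m_n$.

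### 3.1. The limit of the fitted model

**Theorem 1.** *Suppose that $E\log(1+|x|)<\infty$. The set $\Theta^*$ of maximizers of $M$ is nonempty, and each of its points satisfies*

$$
\xi(\beta_0+x'\beta)\le1\qquad\text{for all }x\in K.\tag{3.2}
$$

*Almost surely, the distance from $\hat\theta$ to $\Theta^*$ tends to zero and $\Pi_n(U)\to1$ for every neighborhood $U$ of $\Theta^*$. In particular, if $K$ contains a line parallel to the $l$th axis, then $\hat\xi\hat\beta_l\to0$. If $K=\mathbb R^d$, every limiting curve is a Cloglog curve.*

Thus an unbounded covariate eventually removes either the shape parameter or its own coefficient. This holds even if the truth is a GEV curve with an arbitrarily small fixed rate of labeling errors. The probit simulation of Wang and Dey contains a normal covariate, so its estimates cannot converge to $\xi\approx-0.28$ with a nonzero slope.

For bounded covariates, (3.2) acts as a penalty that does not fade with $n$. On $K=[-1,1]^d$ it is the lasso-type constraint $\xi\beta_0+|\xi|\sum_l|\beta_l|\le1$, and on a ball it is a ridge-type constraint. If the margin at the optimum is bounded away from zero on a bounded $K$, the model is locally smooth and classical theory is available. We study the case in which the constraint binds.

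### 3.2. Likelihood and posterior distributions for models with an endpoint

In this subsection the model need not be (3.1). Let $K$ be compact and let $y$ take finitely many values, some of which are designated as binding. Let $t(\theta,x)$ and its first two $\theta$-derivatives be jointly continuous. We assume the following.

**(C1)** The function $\ell_\theta$ is bounded above and upper semicontinuous in $\theta$, and $M$ has a unique maximizer $\theta^*$, interior to $\Theta$. The margin $\tau(x)=t(\theta^*,x)$ is nonnegative on $K$, and $P(\tau\le r)\le Cr^\kappa$ for some $\kappa>1$.

**(C2)** For $\theta$ near $\theta^*$ and $t>0$ we have $\ell_\theta=L_y(t,\theta)$, where $L_y$ is twice continuously differentiable. For some $0<\gamma<\kappa-1$,
$$|\partial_t^a\partial_\theta^bL_y|\le Ct^{-\gamma-a},\qquad a+|b|\le2,$$
over the range of $t$. If $y$ is binding, then $\ell_\theta=-\infty$ when $t<0$. If $y$ is not binding, then $\ell_\theta$ is bounded near $\theta^*$.

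**(C3)** There are $C^2$ coordinates $(\sigma,u)\in\mathbb R^J\times\mathbb R^m$, centered at $\theta^*$, with the following properties at $\theta^*$. Writing $e(x)=\partial_\sigma t$ and $w(x)=\partial_ut$, we have $|w|^2\le C\tau$ on $K$. Also $\partial_u^2t=0$ on the *contact set* $\{\tau=0\}$.

**(C4)** With $h=n^{-1/\kappa}$, the measures
$$nP\{y\text{ is binding},\ (\tau/h,\ e,\ w/\sqrt h)\in\cdot\}$$
converge vaguely on $[0,\infty)\times\mathbb R^J\times\mathbb R^m$ to a measure $\mu$. Let $\mathcal E$ be the set of values of $e$ all of whose neighborhoods have infinite $\mu$-mass.

**(C5)** At $\theta^*$ we have $E\partial_u\ell=0$, and $H=-E\partial_u^2\ell$ is positive definite. The vector $\lambda=-E\partial_\sigma\ell$ is nonzero and interior to the convex cone generated by $\mathcal E$.

The coordinates $\sigma$ move the endpoint across the contact set, and $u$ contains the remaining parameters. Condition (C5) is a strict form of the optimality conditions for a constrained maximum, with multiplier $\lambda$. Its expectations exist by (C1)–(C3). We do not require the score to have finite variance.

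Let $N$ be a Poisson process with mean measure $\mu$, and consider the program

$$
\begin{aligned}
&\text{maximize}\quad Q(s,v)=-\lambda's-\tfrac12v'Hv\\
&\text{subject to}\quad r+s'e+v'w\ge0\quad\text{for every }(r,e,w)\in N.
\end{aligned}\tag{3.3}
$$

Denote its value by $Q^*$. We rescale the parameter by $s=\sigma/h$ and $v=u/\sqrt h$.

**Theorem 2.** *Assume (C1)–(C5).*

*(a) Almost surely $0<Q^*<\infty$, and*
$$h^{-1}\{M_n(\hat\theta)-M_n(\theta^*)\}\Rightarrow Q^*,\qquad\log m_n=nM_n(\hat\theta)+o_P(nh).$$

*(b) We have $(\hat s,\hat v)=O_P(1)$, and $\hat s$ is bounded away from zero in probability. Moreover, $\Pi_n(\lambda'\sigma<0)\to1$ in probability.*

*(c) If (3.3) almost surely has a unique solution $(S,V)$, then*
$$(n^{1/\kappa}\hat\sigma,\ n^{1/(2\kappa)}\hat u)\Rightarrow(S,V),$$
*and $\Pi_n(|s-\hat s|+|v-\hat v|>\varepsilon)\to0$ in probability for every $\varepsilon>0$.*

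The objective in (3.3) is deterministic, so all the randomness comes from a few observations at the edge. The posterior is narrower than the sampling distribution by a factor tending to infinity. Since $\lambda'\sigma=0$ at $\theta^*$, every equal-tailed credible interval for this quantity has limiting coverage zero, even for its pseudo-true value.

Condition (C2) also covers the log link of relative risk regression, with $t=-\eta$, and the Box–Cox link of Guerrero and Johnson (1982). It covers GEV regression with $-1<\xi<0$ for a bounded continuous response if the response is included in $x$ and every observation is binding.

### 3.3. The GEV link with bounded covariates

Return to (3.1), with $\xi^*\ne0$. Then $L_0=-t^{-1/\xi}$ and $L_1=\log(1-e^{L_0})$. If $\xi^*<0$, the derivatives in (C2) are $O\{t^{-a}(1+|\log t|)^2\}$, so the bound holds with any $\gamma>0$. If $\xi^*>0$, it holds with any $\gamma>1/\xi^*$. Hence (C2) holds whenever

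$$
\kappa>1+\max(1/\xi^*,0).\tag{3.4}
$$

The margin is affine in $x$, with slope $b=-\xi\beta$. Let $x_1^*,\dots,x_J^*$ be an affine basis of the affine hull $\mathcal A$ of the contact set. Put $\sigma_j=t(\theta,x_j^*)$, and let $u$ consist of $\xi-\xi^*$ and the part of $b-b^*$ orthogonal to $\mathcal A$. Then

$$
t=\tau+\sigma'e+u'w,\qquad |w(x)|=\operatorname{dist}(x,\mathcal A).\tag{3.5}
$$

In both examples below, $x$ has a continuous positive density on $K$ and $p_0$ is continuous.

**Example 1 (curved support).** Let $d\ge2$ and let $K$ be a convex body whose boundary is $C^2$ with positive curvature. The contact set is one point $x^*$, we have $e=1$, and $\tau\ge c|x-x^*|^2$. The cap $\{\tau\le h\}$ has depth of order $h$ and width of order $\sqrt h$. Rescaling it gives (C4) with $\kappa=(d+1)/2$. The measure $\mu$ is a multiple of Lebesgue measure on a solid paraboloid $\{r\ge w'Rw\}$, where $w$ ranges over the tangent space at $x^*$. Program (3.3) has the unique solution

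$$
V=\arg\max_v\Big\{\lambda\min_N(r+v'w)-\tfrac12v'Hv\Big\},\qquad S=-\min_N(r+V'w).
$$

At $v=0$ the minimum is almost surely attained at a single point, which has $w\ne0$. Hence $V\ne0$. Optimality gives $HV=\lambda\bar w$ for a tangent vector $\bar w$, so $V'\bar w>0$. Thus the slope part of $V$ has a nonzero component orthogonal to $b^*$. Under (C1)–(C5), therefore, *the direction $\hat\beta/|\hat\beta|$ converges at the exact rate $n^{-1/(d+1)}$.*

**Example 2 (polytope).** Let $K$ be a polytope. The contact set is a face, say of codimension $\kappa$, and $\tau$ is comparable on $K$ with the distance to $\mathcal A$. Near the relative interior of the face, $K$ is the product of the face and a cone. Hence (C3) and (C4) hold. The measure $\mu$ is the product of $r^{\kappa-1}dr$, a measure with full support on the face (described by $e$), and a point mass at $w=0$. At a vertex, $\kappa=d$ and $-n^{1/d}\hat\sigma$ has a Weibull limit.

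These conditions can hold arbitrarily close to the model.

**Proposition 1.** *Let the covariates be as in Example 1 or 2. Let $\theta^*$ be any interior parameter with $\xi^*\ne0$ and $\min_K\tau=0$ that satisfies (3.4). Then there are continuous curves $p_0$ with values in $(0,1)$, uniformly as close to $p_{\theta^*}$ as desired, for which (C1)–(C5) hold at $\theta^*$. If $x$ is spherically symmetric on a ball, $p_0$ can be chosen as an increasing function of $x'\beta^*$.*

In the last case only the link is wrong, and only slightly. Logistic regression and even least squares then estimate the true direction at the rate $n^{-1/2}$ [Li and Duan (1989)]. The GEV fit estimates the same direction at the rate $n^{-1/(d+1)}$.

## 4. Applications of the limit theory

### 4.1. Model comparison criteria

Let $z$ be a bounded, nondegenerate covariate with mean zero, independent of $x$. Enlarge the model by adding $\beta_zz$ to $\eta$. Its parameter space consists of those $(\theta,\beta_z)$ for which $(\beta_0+\beta_zz,\beta,\xi)\in\Theta$ throughout the support of $z$. Let LR be twice the increase in the maximized log-likelihood, and let BF be the Bayes factor in favor of the larger model.

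**Theorem 3.** *Suppose that the GEV model satisfies (C1)–(C5) in Example 1 or 2.*

*(a) Let $z$ be independent of $(x,y)$. Suppose that $z$ has no atoms, or that the contact set is a vertex and $P(z=0)=0$. Then $\mathrm{LR}/n^{1-1/\kappa}$ and $2\log\mathrm{BF}/n^{1-1/\kappa}$ converge in distribution to the same almost surely positive limit. Moreover,*
$$\max\{\Pi_n(\beta_z>0),\Pi_n(\beta_z<0)\}\to1\quad\text{in probability}.$$

*(b) There is $\Delta_1>0$ such that, if $P(y=1\mid x,z)=p_0(x)+\Delta z$ with $|\Delta|\le\Delta_1$, then almost surely $\hat\beta_z\to0$ and the posterior of $\beta_z$ concentrates at zero.*

In a smooth misspecified model an independent covariate gives $\mathrm{LR}=O_P(1)$. Here the likelihood ratio test with its usual critical value, AIC, BIC and the Bayes factor all select that covariate with probability tending to one. At the same time, real effects in a whole interval are estimated as zero in the limit.

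The hold-out deviance is affected too. At a vertex, the fitted endpoint lies within $o_P(h)$ of the binding training observation with the smallest $\tau$. Suppose that a fixed fraction $f$ of the sample is held out at random. The binding observation with the smallest $\tau$ overall is held out with probability $f$, and its gap to the next one is of exact order $h$. The hold-out deviance at $\hat\theta$ is therefore infinite with limiting probability $f$.

### 4.2. Probit and logit data with normal covariates

Let $x\sim N(0,I_d)$ with $d\ge2$, and let $p_0(x)=F(\alpha_0+\alpha_1x_1)$, where $\alpha_1>0$ and $F$ is the logistic or the standard normal distribution function. The covariates $x_\perp=(x_2,\dots,x_d)$ are noise, and we write $\beta_\perp$ for their coefficients. Put

$$
a_n^2=2\log n\quad\text{(logit)},\qquad a_n^2=\frac{2\log n}{1+\alpha_1^2}\quad\text{(probit)}.
$$

We show in the Appendix that the best Cloglog approximation has coefficients $\bar\beta^*=(\beta_0^*,\beta_1^*,0,\dots,0)$ with $\beta_1^*>0$. Assume that $\bar\beta^*$ is interior to $B$. Let $I$ index the observation with the smallest $x_{i1}$ among those with $y_i=1$. Here LR and BF compare the full GEV model with the GEV model that omits $x_\perp$.

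**Theorem 4.** *There are positive constants $c$, $k_0$ and $H_0$ for which the following statements hold.*

*(a) In probability, $(\hat\beta_0,\hat\beta)\to\bar\beta^*$ and $a_n\hat\xi\to-1/\beta_1^*$.*

*(b) There are nonrandom functions $T_n$ such that $|\hat\theta-T_n(x_I)|\le n^{-c}$ with probability tending to one, and $\Pi_n\{|\theta-T_n(x_I)|\le n^{-c}\}\to1$ in probability.*

*(c) $a_n^2\hat\beta_\perp=k_0x_{I\perp}+o_P(1)\Rightarrow N(0,k_0^2I_{d-1})$.*

*(d) Both $a_n^4\,\mathrm{LR}/n$ and $2a_n^4\log\mathrm{BF}/n$ converge in distribution to $H_0k_0^2\chi^2_{d-1}$.*

For the two most common links, then, $\hat\xi$ eventually records the position of the most extreme event. The noise coefficients copy the noise covariates of that one observation and are of order $1/\log n$. The posterior becomes certain of their signs, and the log Bayes factor in their favor grows like $n/(\log n)^2$.

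### 4.3. A link with a separate tail parameter

Wang and Dey closed by asking for a modification in which skewness and tails have separate parameters. The results above show that the issue concerns the validity of the inference as well as flexibility. A simple modification uses the misclassification device of Copas (1988):

$$
p_{\theta,\nu}(x)=\nu+(1-2\nu)p_\theta(x),\qquad0\le\nu\le\tfrac12,\tag{4.1}
$$

where $\nu$ is estimated together with $\theta$.

**Proposition 2.** *In model (4.1), the estimator and the posterior concentrate almost surely on the maximizers of the expected log-likelihood.*

*(a) If $\delta=\min_\theta E|p_0-p_\theta|\le1/2$, the mean Kullback–Leibler divergence from $p_0$ to any maximizer is at most $2\delta\{1+\log(1/\delta)\}$.*

*(b) If the GEV model satisfies (C1)–(C5), or in the setting of Theorem 4, every maximizer has $\nu>0$.*

By (a), a small misspecification now causes a small error in the limit. By (b), the new parameter is positive in all the cases studied above, so the zero-probability constraint disappears. At such a maximizer the log-likelihood is bounded, and for $\xi>-1/2$ it is twice continuously differentiable. This is the setting of the classical theory, subject to its usual uniqueness, moment and nonsingularity conditions.

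## 5. Conclusion and discussion

A flexible link is meant for situations in which the true link is unknown. For the GEV family we have shown that a slightly wrong link can produce dimension-dependent rates, overconfident posteriors and false discoveries. Theorem 2 attributes these effects to the endpoint, and it applies to other models that have one. A useful check is to inspect the smallest fitted margins among the binding observations and to refit with (4.1).

The results are asymptotic and assume a compact parameter space. With probit data and weak effects, events far enough in the tail are very rare, so the regime of Theorem 4 may need very large samples. Theorem 2 excludes the borderline case in which $\lambda$ lies on the boundary of its cone. In Example 2 it gives the exact order of $\hat\sigma$, but only $\hat u=o_P(\sqrt h)$. The transition from the classical regime, with misspecification shrinking as $n$ grows, remains open.

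## Appendix

Constants $c$ and $C$ may change from line to line. We use three standard facts.

- **(W)** If $\ell_\theta$ is bounded above and upper semicontinuous, so is $M$. For compact $\Theta'$, almost surely $\limsup_n\sup_{\Theta'}M_n\le\sup_{\Theta'}M$ [Wald (1949); van der Vaart (1998), proof of Theorem 5.14].
- **(MZ)** The average of $n$ independent copies of a centered variable with a finite $p$th moment, $1<p<2$, is almost surely $o(n^{1/p-1})$. This is the Marcinkiewicz–Zygmund law.
- **(P)** If $nP(Z_n\in\cdot)\to\mu$ vaguely, the point process of $n$ independent copies of $Z_n$ converges to a Poisson process with mean measure $\mu$ [Resnick (1987), Proposition 3.21].

For the GEV model with $t>0$ we write $\ell_\theta=\Lambda_y(g)$, where

$$
g=-\frac{\log t}{\xi}=\int_0^\eta\frac{ds}{1-\xi s},\qquad\Lambda_0(g)=-e^g,\qquad\Lambda_1(g)=\log\{1-\exp(-e^g)\}.
$$

Both functions $\Lambda_y$ have negative second derivative, and $0<\Lambda_1'<1$.

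### Proof of Theorem 1

The function $M$ is upper semicontinuous and $M(0)$ is finite, so it attains a finite maximum $M^*$. If (3.2) fails, then $\ell_\theta=-\infty$ with positive probability, and $M(\theta)=-\infty$. The assertion about $\hat\theta$ follows from (W). The last two assertions follow from (3.2).

For the posterior, by (W) it is enough to prove that $\liminf n^{-1}\log m_n\ge M^*$. This needs an argument because $\{M>-\infty\}$ can have prior probability zero. Take $\theta^*\in\Theta^*$, and obtain $\theta_\varepsilon$ by multiplying its regression coefficients by $1-\varepsilon$. The margin of $\theta_\varepsilon$ is at least $\varepsilon$ on $K$. Since $\ell$ is monotone in $\eta$, dominated convergence gives $M(\theta_\varepsilon)\to M^*$ as $\varepsilon\to0$.

Let $R_n=1+\max_i|x_i|$, which is $e^{o(n)}$ almost surely. Consider the ball of radius $1/(nR_n^2)$ about $\theta_\varepsilon$. For large $n$, all the sample margins on this ball exceed $\varepsilon/2$ and $|\nabla_\theta g|\le C_\varepsilon R_n^2$. Thus $g$ changes by $O(1/n)$, and
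$$M_n(\theta)\ge\{1+O(1/n)\}M_n(\theta_\varepsilon)-O(1/n).$$
The ball has prior mass $e^{-o(n)}$. Hence $\liminf n^{-1}\log m_n\ge M(\theta_\varepsilon)$, and we let $\varepsilon\to0$. ∎

### Proof of Theorem 2

**Step 1: A one-sided expansion.** Put $\rho=|\sigma|+|u|^2$ and $W=\tau^{-\gamma-1}$. Then $EW<\infty$ because $\gamma+1<\kappa$. Uniformly on $K$,

$$
t=\tau+\sigma'e+u'w+\tfrac12u'(\partial_u^2t)u+o(\rho),\tag{A.1}
$$

where $\partial_u^2t$ is evaluated at $\theta^*$ and tends to zero as $\tau\to0$. By (C3),
$$|t-\tau|\le C(\rho+\sqrt{\rho\tau}),\qquad|\partial_ut(\theta,x)|\le C(\sqrt\tau+\sqrt\rho).$$

Fix $L$ so large that $\tau\ge L\rho$ implies $\tau/2\le t\le2\tau$ along the segment from $0$ to $(\sigma,u)$. On that segment, and in particular at $\theta^*$, (C2) and the chain rule give

$$
|\partial_\sigma\ell|+|\partial_u^2\ell|\le CW,\quad|\partial_u\ell|\le CW\sqrt\tau,\quad|\partial_\sigma\partial_u\ell|\le\frac{CW}{\sqrt\tau},\quad|\partial_\sigma^2\ell|\le\frac{CW}\tau.\tag{A.2}
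$$

With derivatives evaluated at $\theta^*$, define
$$R_\theta=\ell_\theta-\ell_{\theta^*}-\sigma'\partial_\sigma\ell-u'\partial_u\ell-\tfrac12u'(\partial_u^2\ell)u.$$
If $\tau\ge L\rho$, Taylor's formula and (A.2) give $|R_\theta|\le C\rho W$.

Suppose that $0<\tau<L\rho$. Then $\tau^{-\gamma}\le L\rho W$, so each of the last four terms of $R_\theta$ is at most $C\rho W$ in absolute value. Also $\ell_\theta\le C\le C'\tau^{-\gamma}$. Hence $R_\theta\le C\rho W$. If $y$ is not binding, or if $t\ge\varepsilon\rho$, then (C2) also gives $\ell_\theta\ge-C_\varepsilon\tau^{-\gamma}$, and so $R_\theta\ge-C_\varepsilon\rho W$.

Define $\omega_\delta=CW$ on $\{\tau<L\delta\}$, and $\omega_\delta=\sup_{0<\rho\le\delta}|R_\theta|/\rho$ elsewhere. Then $\omega_\delta\le CW$, and $\omega_\delta\to0$ as $\delta\to0$ wherever $\tau>0$. Therefore $E\omega_\delta\to0$. For $\rho\le\delta$ we have shown that

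$$
R_\theta\le\rho\,\omega_\delta,\qquad\text{and}\qquad R_\theta\ge-C_\varepsilon\rho\,\omega_\delta\ \text{ if $y$ is not binding or }t\ge\varepsilon\rho.\tag{A.3}
$$

The score $\partial_u\ell$ is centered and bounded by $C\tau^{-\gamma-1/2}$. It has a finite moment of order $p=2\kappa/(2\kappa-1)\in(1,2)$, since $p(\gamma+\frac12)<\kappa$. By (MZ), its sample mean is $o_P(\sqrt h)$. Apply the law of large numbers to the other derivatives and Markov's inequality to $\omega_\delta$. For any $\delta_n\to0$, uniformly over $\rho\le\delta_n$, we obtain

$$
M_n(\theta)-M_n(\theta^*)\le-\lambda'\sigma-\tfrac12u'Hu+o_P(h+\rho).\tag{A.4}
$$

For each fixed $\varepsilon>0$, equality holds uniformly over those $\theta$ at which all binding observations have $t\ge\varepsilon\rho$.

**Step 2: The rate.** By (C5), $\lambda$ is interior to a simplex whose vertices are nonnegative combinations of finitely many points $e_1,\dots,e_q\in\mathcal E$. The simplex still contains a fixed ball about $\lambda$ after a small perturbation of these points. Thus, for any $\tilde e_l$ sufficiently near the $e_l$, the vector $\lambda-c\sigma/|\sigma|$ is a combination of the $\tilde e_l$ with bounded nonnegative coefficients. It follows that

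$$
\lambda'\sigma\ge c|\sigma|-C\max_l(-\sigma'\tilde e_l)_+.\tag{A.5}
$$

By (C4), there are binding observations with such values $\tilde e_l$ and with $\tau=O_P(h)$. If the likelihood at $\theta$ is positive, their margins are nonnegative. Then (A.1) gives
$$-\sigma'\tilde e_l\le O_P(h+\sqrt{h\rho})+o_P(\rho).$$
Together with (A.4) and (A.5), this yields
$$M_n(\theta)-M_n(\theta^*)\le-c\rho+O_P(h+\sqrt{h\rho})+o_P(\rho).$$
By (W), the set $\mathcal N_n=\{\theta:M_n(\theta)\ge M_n(\theta^*)-h\}$ shrinks to $\theta^*$. Therefore $\sup_{\mathcal N_n}\rho=O_P(h)$.

**Step 3: The finite program.** Let $N_n$ consist of the points $(\tau/h,e,w/\sqrt h)$ of the binding observations. Let $\mathcal C_n$ and $Q_n^*$ be the feasible set and the value of (3.3) with $N_n$ in place of $N$. By (P) and the Skorokhod representation, we may study these programs as if $N_n\to N$ almost surely.

All the points have bounded $e$ and satisfy $|w|^2\le Cr$, and $\mu(r\le R)\le CR^\kappa$. Hence only finitely many constraints matter on any bounded set of $(s,v)$, and these constraints converge. The smallest $r$ in $N$ is positive, so the origin is strictly feasible. This gives $Q^*>0$, because $\lambda\ne0$. It also implies that the feasible sets converge on bounded sets.

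By (A.5), feasible points satisfy $Q(s,v)\le-c|s|+C'(1+|v|)-\frac12v'Hv$, with $C'$ random but eventually independent of $n$. The upper level sets are therefore bounded. We conclude that $Q^*$ is finite and attained, and that $Q_n^*\Rightarrow Q^*$. We also conclude that the sets
$$\mathcal S_n(\varepsilon)=\{(s,v)\in\mathcal C_n:Q(s,v)\ge Q_n^*-\varepsilon\}$$
enter any neighborhood of the solution set of (3.3) as $n\to\infty$ and then $\varepsilon\to0$. The smallest value $r_{\min}$ of $r$ in $N_n$ is bounded away from zero in probability.

**Step 4: Comparison with the likelihood.** Let $(s,v)$ range over a bounded set, and take $R$ large. Observations with $r>R$ satisfy their constraints in (3.3) and have $t\ge\tau/2$. For those with $r\le R$, (A.1) gives, uniformly,
$$t/h=r+s'e+v'w+o(1).$$
A parameter with positive likelihood thus violates the constraints by at most $o(1)$. Multiplying $(s,v)$ by $r_{\min}/\{r_{\min}+o(1)\}$ makes it feasible. By Step 2 and (A.4), every point of $\mathcal N_n$ is within $o_P(1)$ of $\mathcal C_n$ and satisfies

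$$
h^{-1}\{M_n(\theta)-M_n(\theta^*)\}\le Q(s,v)+o_P(1)\le Q_n^*+o_P(1).\tag{A.6}
$$

Conversely, let $(S_n,V_n)$ solve the finite program. At $(1-\varepsilon)(S_n,V_n)$, each constraint has slack at least $\varepsilon r$. With probability tending to one, all binding margins exceed $\varepsilon hr_{\min}/4$ on the ball of radius $1/\log n$ about this point. Since $\rho=O_P(h)$ there, the equality case of (A.4) applies. On that ball,

$$
h^{-1}\{M_n(\theta)-M_n(\theta^*)\}\ge(1-\varepsilon)Q_n^*-o_P(1),\tag{A.7}
$$

by concavity of $Q$. The ball has prior mass at least $n^{-C}$, and $nh/\log n\to\infty$. Since $\varepsilon$ is arbitrary, (A.6) and (A.7) prove (a). They also prove the following statement.

$(\ast)$ For every $\varepsilon>0$, the $\varepsilon$-neighborhood of $\mathcal S_n(\varepsilon)$ contains $(\hat s,\hat v)$ with probability tending to one, and its posterior mass tends to one in probability.

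On this neighborhood $-\lambda's\ge Q_n^*-C\varepsilon$, which gives (b). Part (c) follows from $(\ast)$ and Step 3. ∎

We also record a population version for the GEV model. If $M(\theta)>-\infty$, then (3.2) and (3.5) give $\sigma'e\ge0$ on the contact set, so $\lambda'\sigma\ge c|\sigma|$ by (A.5). Taking expectations in (A.3) gives

$$
M(\theta)-M(\theta^*)\le-c|\sigma|-\tfrac12u'Hu+o(\rho).\tag{A.8}
$$

This uses neither the definiteness of $H$ nor the maximality of $\theta^*$.

### Proof of Proposition 1

Write $p^*=p_{\theta^*}$, and let $\psi$ be the gradient of $\operatorname{logit}p_\theta$ at $\theta^*$ in the coordinates $(\sigma,u)$. It is integrable by (A.2). Up to a common positive factor and an invertible linear map, its components are $1$, the coordinates of $x$, and $\tau\log\tau$. They are therefore linearly independent on any closed ball $K_0$ in the interior of $K$.

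The parameter is also identified on $K_0$. Indeed, $\nabla_x^2g=\xi\,\nabla_xg\,\nabla_xg'$ and $\nabla_xg\ne0$, which determines $\xi$ and then $\eta$. Let $M_0$ be the expected log-likelihood under $p^*$. Pinsker's inequality, the linear independence and compactness give
$$M_0(\theta)-M_0(\theta^*)\le-2E(p_\theta-p^*)^2\le-c|\theta-\theta^*|^2.$$

Choose $\lambda_0\ne0$ interior to the cone generated by the values of $e$ on the contact set. By linear independence there is a smooth function $f$, equal to $-\operatorname{sign}\xi^*$ outside $K_0$, with $E(f\psi)=(-\lambda_0,0)$. For $\varepsilon_0$ small and $0<\varepsilon\le\varepsilon_0$, the curve $p^*+\varepsilon f$ takes values in $(0,1)$. Its mean score at $\theta^*$ is $(-\varepsilon\lambda_0,0)$. Its matrix $H$ differs by $O(\varepsilon)$ from the Fisher information for $u$, which is positive definite. Hence (C5) holds for small $\varepsilon$.

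Let $M_\varepsilon$ be the corresponding expected log-likelihood. By (A.8) near $\theta^*$, and by $M_{\varepsilon_0}\le0$ elsewhere,
$$M_{\varepsilon_0}(\theta)-M_{\varepsilon_0}(\theta^*)\le C|\theta-\theta^*|^2.$$
Since $M_\varepsilon=(1-\varepsilon/\varepsilon_0)M_0+(\varepsilon/\varepsilon_0)M_{\varepsilon_0}$, the point $\theta^*$ is its unique maximizer for small $\varepsilon$. The remaining conditions were checked in Section 3.3.

In the spherical case, take $f$ to be a function of $x'\beta^*$, equal to $-\operatorname{sign}\xi^*$ outside a closed interval interior to the range of the index. The tangential equations for $E(f\psi)$ hold by symmetry, and the other three are solved as before. On that interval $p^*$ has derivative bounded away from zero, so $p^*+\varepsilon f$ is increasing for small $\varepsilon$. ∎

### Proof of Theorem 3

First let $z$ be independent of $(x,y)$. The expected log-likelihood of the larger model is $E_zM(\beta_0+\beta_zz,\beta,\xi)$, which is uniquely maximized at $(\theta^*,0)$. Add the coordinate $\sigma_z=-\xi\beta_z$. Then $e$ becomes $(e,z)$ and $\lambda$ becomes $(\lambda,0)$. The matrix $H$ is unchanged, and the points of $N$ receive independent marks $z$.

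Every vector near $\lambda$ is a nonnegative combination of points of $\mathcal E$, with total weight bounded away from zero. Splitting the weights between a positive and a negative support point of $z$ produces any sufficiently small last coordinate. Thus the larger model satisfies (C1)–(C5).

(a) Let $Q^+$ be the value of the larger program. Imposing $s_z=0$ recovers the original program. By (A.6) and (A.7), both maximized likelihoods are approximated through the same marked point process. Hence both normalized statistics converge to $2(Q^+-Q^*)$.

Let $(S,V)$ be the solution of the original program with the smallest norm. It does not depend on the marks. Almost surely, the vectors $(e_l,w_l)$ of its active constraints are linearly independent. Otherwise the values $r_l$ of some finite subset of $N$ would lie in a proper subspace determined by the $(e_l,w_l)$. This has probability zero, because $\mu$ has a density in $r$ given $(e,w)$. The Lagrange multipliers $c_l\ge0$ in
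$$\sum_lc_l(e_l,w_l)=(\lambda,HV)$$
are therefore unique, independent of the marks and not all zero.

If $Q^+=Q^*$, then $(S,0,V)$ solves the larger program, and its optimality conditions require $\sum_lc_lz_l=0$. This has probability zero when $z$ has no atoms. At a vertex there is one active constraint, so $P(z=0)=0$ suffices. Thus $Q^+>Q^*$ almost surely.

The solution set of the larger program is then compact, convex and disjoint from $\{s_z=0\}$. It lies strictly on one side of that hyperplane, and $(\ast)$ gives the statement about the sign.

(b) Let $M_\Delta$ be the expected log-likelihood of the larger model. Extend $\rho$ as a positive constant outside a small neighborhood of $(\theta^*,0)$. By (A.8) and uniqueness, $M_0-M_0(\theta^*,0)\le-c\rho$.

Choose $\Delta_0>0$ such that $p_0\pm\Delta_0z$ stays in $(0,1)$. The law of $(x,y)$ does not depend on $\Delta$, so $E\partial_u\ell=0$ at $(\theta^*,0)$ for every $\Delta$. By (A.3) and $M_\Delta\le0$, we have $M_{\pm\Delta_0}-M_{\pm\Delta_0}(\theta^*,0)\le C\rho$. Since $M_\Delta$ is affine in $\Delta$, the point $(\theta^*,0)$ remains its unique maximizer when $|\Delta|<\Delta_0c/(c+C)$. Theorem 1 completes the proof. ∎

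### Proof of Theorem 4

Write $\bar\beta=(\beta_0,\beta)$ and $a=a_n$. We call observations with $y=1$ events. Inequalities involving the sample hold with probability tending to one.

**Step 1: The population prefers a negative shape.** The function $M(\bar\beta,0)$ is smooth and strictly concave, and it tends to $-\infty$ as $|\bar\beta|\to\infty$. By symmetry, its maximizer $\bar\beta^*$ has $\beta_\perp^*=0$.

The hazard rate of $F$ is strictly log-concave. For the logistic law it equals $F$. For the normal law the claim is the inequality of Sampford (1953), which says that the hazard has derivative less than one. The integrated hazard is then strictly log-concave too. So
$$g_0(s)=\log[-\log\{1-F(\alpha_0+\alpha_1s)\}]$$
is increasing and strictly concave.

Let $\varphi(s)=E\{\Lambda_y'(\beta_0^*+\beta_1^*s)\mid x_1=s\}$. It has the sign of $g_0(s)-\beta_0^*-\beta_1^*s$. The score equations $E\varphi(x_1)=E\{x_1\varphi(x_1)\}=0$ force at least two sign changes. Hence $\varphi$ has the sign pattern $-,+,-$, with zeros $s_1<s_2$. The coefficient $\beta_1^*$ is the slope of a chord of $g_0$, so it is positive. Since $\partial_\xi g=\eta^2/2$ at $\xi=0$,

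$$
D:=-E\,\partial_\xi\ell_{(\bar\beta^*,0)}=-\tfrac12(\beta_1^*)^2E\{\varphi(x_1)(x_1-s_1)(x_1-s_2)\}>0.
$$

Put $H_0=-E\Lambda_y''(\beta_0^*+\beta_1^*x_1)$ and $k_0=D/\{H_0(\beta_1^*)^2\}$. By Theorem 1, $(\bar\beta^*,0)$ is the unique maximizer of $M$. By (W), $M_n$ stays a fixed amount below $M(\bar\beta^*,0)$ when $\bar\beta$ is outside a small fixed ball $U$ about $\bar\beta^*$.

**Step 2: The extreme observations.** The density of $x_1$ among events has logarithmic derivative asymptotic to $\varsigma|s|$ as $s\to-\infty$, where $\varsigma=2\log n/a^2$ is constant. The usual Poisson limit for minima then shows that $x_{I1}/a\to-1$. It also shows that $a$ times the gap to the next event has an exponential limit. Likewise, the largest $x_{i1}$ among nonevents is $a\{1+o_P(1)\}$, and $\max_i|x_i|\le Ca$. The $x_{i\perp}$ are independent of all the first coordinates and responses, so $x_{I\perp}$ is standard normal.

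Put $\xi_I(\bar\beta)=1/(\beta_0+x_I'\beta)$. If $U$ is small, any parameter with $\bar\beta\in U$ and positive likelihood satisfies

$$
\xi>\xi_I(\bar\beta),\qquad|\xi|\le C_0/a,\qquad C_0=2/\beta_1^*.\tag{A.9}
$$

Also $-C_0/a\le\xi_I(\bar\beta)\le-C_0/(4a)$ on $U$.

**Step 3: A deterministic approximation.** Let $\mathcal R_n=U\times[-C_0/a,C_0/a]$. Choose $c_0>0$ such that $|\xi\eta|\le1/2$ on $\mathcal R_n$ when $|x|\le c_0a$. Define
$$\widetilde M(\theta)=E[\ell_\theta\,1\{|x|\le c_0a\}].$$
On this range, $\ell_\theta$ and its first three derivatives are bounded by $Ce^{C|x|}$. The derivatives of $\widetilde M$ up to order three are therefore bounded uniformly in $n$. At $(\bar\beta^*,0)$ they differ from the untruncated expectations by $O(n^{-c})$. For small $U$ and large $n$, it follows that $\partial_\xi\widetilde M\le-D/2$ on $\mathcal R_n$ and that $\partial_{\bar\beta}^2\widetilde M$ is uniformly negative definite there.

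The truncated functions are Lipschitz in $\theta$, with a fixed square-integrable Lipschitz bound and envelope. Their sample mean is thus within $O_P(n^{-1/2})$ of $\widetilde M$, uniformly on $\mathcal R_n$ [van der Vaart (1998), Example 19.7 and Corollary 19.35].

The omitted observations form a fraction $O_P(n^{-c})$ of the sample and contribute nonpositive terms. Suppose that $\xi\le-C_0/(8a)$ and that all events have $t\ge1/(2n)$. Then an omitted event contributes at least $-Ca\log n$. An omitted nonevent contributes at least $-e^\eta\ge-e^{Ca}$. Both bounds are $-n^{o(1)}$. Hence, for some $c_1\in(0,1/2)$,

$$
M_n\le\widetilde M+n^{-c_1}\ \text{ on }\mathcal R_n,\qquad M_n\ge\widetilde M-n^{-c_1}\ \text{ under these two conditions}.\tag{A.10}
$$

**Step 4: The problem with one constraint.** Define $\Psi(\bar\beta)=\widetilde M\{\bar\beta,\xi_I(\bar\beta)\}$. The first two derivatives of $\xi_I$ are $O(1/a)$ on $U$. Thus $\Psi$ is uniformly strongly concave, and $\nabla\Psi(\bar\beta^*)=O(1/a)$. Its maximizer $\bar\beta^I$ is within $O(1/a)$ of $\bar\beta^*$. Set
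$$T_n(x_I)=\big(\bar\beta^I,\xi_I(\bar\beta^I)\big).$$
This depends on the sample only through $x_I$, and $a\,\xi_I(\bar\beta^I)\to-1/\beta_1^*$.

Since $\widetilde M$ is even in $\beta_\perp$, we have $\partial_{\beta_\perp}\widetilde M=-\{H_0I_{d-1}+o(1)\}\beta_\perp$ as $\theta\to(\bar\beta^*,0)$. Also $\partial_{\beta_\perp}\xi_I=-\xi_I^2x_{I\perp}$. The equation $\partial_{\beta_\perp}\Psi=0$ therefore gives

$$
a^2\beta_\perp^I=k_0x_{I\perp}+o_P(1).\tag{A.11}
$$

We claim that at $\bar\beta^I$ observation $I$ still has the smallest predictor among the events. For another event $i$,
$$\eta_i-\eta_I=\beta_1^I(x_{i1}-x_{I1})+(x_{i\perp}-x_{I\perp})'\beta_\perp^I.$$
The last term is $O_P(1/a)$ uniformly in $i$, which settles the events with $x_{i1}\ge x_{I1}+1$. The remaining events number $n^{o_P(1)}$, so by independence their largest $|x_{i\perp}|$ is $o_P(a)$. For them the last term is $o_P(1/a)$, which is smaller than the gap found in Step 2. This proves the claim.

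**Step 5: Conclusion.** Multiply the shape coordinate of $T_n(x_I)$ by $1-1/n$. By the claim, all events then have margin at least $1/n$. On the ball of radius $n^{-2}$ about this point, (A.10) gives
$$M_n\ge\Psi(\bar\beta^I)-2n^{-c_1}.$$
This ball has prior mass at least $n^{-C}$. On the other hand, (A.9) and (A.10) show that every parameter with $\bar\beta\in U$ and positive likelihood satisfies
$$M_n(\theta)\le\Psi(\bar\beta^I)-c|\bar\beta-\bar\beta^I|^2-\tfrac D2\{\xi-\xi_I(\bar\beta)\}+n^{-c_1}.$$
Hence the set $\{M_n\ge\Psi(\bar\beta^I)-3n^{-c_1}\}$ lies within $Cn^{-c_1/2}$ of $T_n(x_I)$. It contains $\hat\theta$, and its complement has posterior mass at most $n^C\exp(-n^{1-c_1})$. This proves (b). Parts (a) and (c) then follow from Step 4.

The same bounds show that both $nM_n(\hat\theta)$ and $\log m_n$ equal $n\max\Psi+O_P(n^{1-c_1})$. The argument also applies to the smaller model, with $\Psi$ restricted to $\beta_\perp=0$. At the restricted maximizer, the only nonzero part of the gradient is
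$$\partial_{\beta_\perp}\Psi=a^{-2}\{H_0k_0x_{I\perp}+o_P(1)\}.$$
Between the two maximizers, the Hessian of $\Psi$ converges to a block diagonal matrix whose $\beta_\perp$ block is $-H_0I_{d-1}$. The two maxima therefore differ by
$$\tfrac12a^{-4}\{H_0k_0^2|x_{I\perp}|^2+o_P(1)\},$$
which proves (d). ∎

### Proof of Proposition 2

The log-likelihood of (4.1) satisfies

$$
\ell_{\theta,\nu}\ge\max\{\log\nu,\ \ell_\theta+\log(1-2\nu)\}.\tag{A.12}
$$

Its expectation is continuous on $\{\nu>0\}$, and by (A.12) its supremum there is the overall supremum. Values arbitrarily near the maximum are thus attained on sets of positive prior mass, on which the law of large numbers is uniform. Concentration follows from (W).

(a) Let $q\in[\nu,1-\nu]$ and $p>q$. The Bernoulli divergence from $p$ to $q$ is at most
$$p\log(p/q)=(p-q)\log(p/q)+q\log(p/q)\le(p-q)\{\log(1/\nu)+1\}.$$
The case $p<q$ is symmetric. Take $\nu=\delta$ and the minimizing $\theta$, for which $E|p_0-p_{\theta,\nu}|\le2\delta$. A maximizer has divergence no larger than this parameter has.

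(b) It suffices to find a parameter that does better than $\max_\theta M(\theta)$. Take $\nu=\varepsilon^2$ with $\varepsilon\downarrow0$.

Under (C1)–(C5), take $\sigma=-\varepsilon\lambda$ and $u=0$. On $\{\tau\ge L\rho\}$, use (A.3) and the second bound in (A.12). On the complement, which has probability $O(\varepsilon^\kappa)$, use the first bound. The gain is at least
$$\varepsilon|\lambda|^2-o(\varepsilon)-O\{\varepsilon^\kappa\log(1/\varepsilon)\},$$
which is positive for small $\varepsilon$.

In the setting of Theorem 4, take $\theta=(\bar\beta^*,-\varepsilon)$ and split at $|x|=c/\varepsilon$, with $c$ small. Inside this radius, the derivative bounds in Step 3 of the proof of Theorem 4 give a gain of $D\varepsilon+o(\varepsilon)$. Outside it, the loss is at most $2\log(1/\varepsilon)P(|x|>c/\varepsilon)=o(\varepsilon)$. ∎
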